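\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}

\title{Learning an Entire Many-Body Hamiltonian Through One Qubit}
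\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of an $n$-qubit Hamiltonian can be learned if only one of its qubits can ever be controlled or measured? We show that a single probe connected to a quantum memory can learn all of a generic two-body Hamiltonian, up to relabeling and rotating the hidden qubits. We assume no symmetry, no knowledge of the interaction graph, no state preparation and no time reversal. If every site is within graph distance $R$ of the probe and the couplings are smoothed by Gaussian noise of size $\varsigma$, then total evolution time $(n/\varsigma)^{O(R)}/\eps$ suffices for accuracy $\eps$. Smoothed long-range Hamiltonians are therefore learnable at the Heisenberg limit with evolution time polynomial in $n$. So is an arbitrary $k$-local bath whose spins couple generically to the probe, even if those couplings are polynomially weak. We prove that the exponent must grow linearly with $R$, even with time reversal. Finally, without any genericity, we show that for every family with polynomially many parameters, forward evolution determines all infinite-temperature out-of-time-order correlators of the probe with polynomial overhead. Our bounds count evolution time, probe operations and memory; the processing inside the memory is not computationally efficient. The main tool is a rigidity theorem for operators that approximately intertwine two Hamiltonians.
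\end{abstract}

\tableofcontents

\section{Introduction}

A local Hamiltonian on $n$ qubits has a description of polynomial size, and many algorithms recover that description from the dynamics. The best reach accuracy $\eps$ with evolution time proportional to $1/\eps$, which is the Heisenberg limit \cite{HTFS,DOS}. They do so by acting on every qubit. Many experiments offer far less. Around a spin defect in diamond, for instance, dozens of interacting nuclear spins are visible only through one electron spin \cite{Abobeih}.

Chen, Cotler and Huang \cite{CCH} formalized learning through a single site as \emph{quantum probe tomography}. They gave an efficient algorithm for generic translation- and rotation-invariant nearest-neighbor models on square lattices. Such a model has twelve parameters, and all twelve occur in the terms that touch the probe. They asked for Heisenberg scaling, for better dependence on the number of parameters, and for extensions to long-range and disordered systems. These requests lead to a more basic question:
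\begin{center}
\emph{Can one qubit reveal every term of a many-body Hamiltonian that has no symmetry,\\ and how long does it take?}
\end{center}
There are reasons for pessimism. Whatever the probe writes into an interacting system is soon scrambled over all $n$ qubits, and the learner cannot undo the scrambling. The spectral lines seen by the probe are exponentially close together. Algebraic elimination, which works well for twelve unknowns, produces polynomials whose degree can be exponential in the number of unknowns.

In this work we answer the question for a probe that can exchange quantum information with a memory. Every term can be learned, and the cost is governed by the \emph{radius} $R$ of the interaction graph around the probe. At fixed radius it is polynomial in $n$ and Heisenberg-limited in $\eps$. It grows exponentially with $R$, and this growth is necessary. One consequence is that long-range interactions help the learner: weak generic couplings from the probe to all other sites give $R=1$, however complicated the rest of the system is.

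\section{Results}

\subsection{Probe Tomography with a Quantum Memory}

\subsubsection{Computational Model}

The system consists of $n\ge2$ qubits with an unknown Hamiltonian $H$. Site $0$ is the \emph{probe}, and the other sites are \emph{hidden}. The learner holds a noiseless quantum memory and alternates two operations.
\begin{enumerate}
\item \emph{Probe operation:} apply any quantum instrument to the probe and the memory.
\item \emph{Evolution step:} let the system evolve by $e^{-\ii Ht}$ for a classically chosen time $t\ge0$.
\end{enumerate}
Unless stated otherwise, the system starts in an unknown state and is never prepared again. Compared with \cite{CCH}, we give up Gibbs states of tunable temperature and add the memory. We count evolution time, steps and memory qubits. We do not count the computation performed within a probe operation or on classical data.

\subsubsection{Hamiltonians Without Symmetry}

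Fix a constant $k\ge2$. Let $H=\sum_P\lambda_PP$, where $P$ ranges over the Pauli strings of weight $1,\dots,k$. Two sites are \emph{neighbors} if a nonzero term acts on both; this defines the interaction graph. We write the one-body term at $v$ as $h_v\cdot\sigma_v$, and the two-body term on $v,w$ as $\sum_{a,b=1}^3J_{vw}^{ab}\sigma_v^a\sigma_w^b$.

\begin{definition}[Regular Hamiltonians]\label{def:regular}
Let $R\ge1$ be an integer and let $0<\kappa\le1\le\Lambda$. Call a site \emph{interior} if its graph distance from the probe is less than $R$. The class $\cH(R,\kappa,\Lambda)$ consists of those $H$ for which $\|H\|\le\Lambda$, every site is within distance $R$ of the probe, and every interior site $v$ satisfies:
\begin{enumerate}
\item[(a)] each term acting on $v$ has weight at most two;
\item[(b)] for each neighbor $w$ of $v$, the second largest singular value of $J_{vw}$ is at least $\kappa$;
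\item[(c)] for distinct neighbors $w,x$ of $v$, we have $\bigl|\|J_{vw}\|_F-\|J_{vx}\|_F\bigr|\ge\kappa$.
\end{enumerate}
\end{definition}

The degree of the graph is unrestricted, and so are the terms among sites at distance exactly $R$. For $R=1$ the only interior site is the probe, and the class describes a central spin coupled to an arbitrary $k$-local bath. If the coefficients are bounded, we can take $\Lambda=\poly(n)$.

\subsubsection{What Can Be Identified}

No protocol can distinguish $H$ from $WHW^\dagger$ if the unitary $W$ acts only on hidden sites and the initial state is conjugated as well. Let $\mathcal G$ be the group generated by permutations of the hidden sites and single-qubit unitaries on them. It preserves the class above, so the appropriate error measure is
\[
\dist(H,H')=\min_{W\in\mathcal G}\|H-WH'W^\dagger\|_2 ,
\]
where $\|\cdot\|_2$ is the Euclidean norm of the vector of Pauli coefficients.

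Conditions like (b) and (c) are needed to exclude further ambiguities. Take two hidden qubits. If their couplings to the probe are multiples of $Z_0Z_1$ and $Z_0Z_2$, then conjugation by $e^{\ii\theta Z_1Z_2}$ preserves the couplings and turns hidden fields into interactions. If their couplings to the probe are equal, a partial swap does the same.

\subsection{Learning Guarantee}

Our algorithm, \textsc{StreamLearn}, has two stages.
\begin{enumerate}
\item \emph{Obtain a coarse estimate from one fixed experiment.} At regular intervals, apply a uniform superposition of Pauli operators to the probe and keep the label in memory. We show that inequivalent Hamiltonians leave distinguishable records. Shadow tomography on the records then gives a coarse estimate.
\item \emph{Refine by interferometry.} Use the estimate to entangle the whole system with the memory. Prepare a superposition of two states that probe operations can keep stationary. Their relative phase grows linearly in time, at a rate equal to a chosen component of the estimation error times a known factor. Measuring these phases halves the error, and we repeat.
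\end{enumerate}
Throughout, set
\[
\Gamma=n\Lambda/\kappa .
\]
Implied constants depend only on $k$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\eps,\delta\in(0,1/2)$. For every $H\in\cH(R,\kappa,\Lambda)$ and every initial state, \textsc{StreamLearn} outputs $\hH$ with $\dist(H,\hH)\le\eps$ with probability at least $1-\delta$. It is given only $n,k,R,\kappa,\Lambda,\eps,\delta$. It uses $\Gamma^{O(R)}$ memory qubits and
\[
\Gamma^{O(R)}\,\frac{\log(1/\delta)}{\eps}
\]
evolution steps, each of duration $1/(8\Lambda)$.
\end{theorem}

Regularity is generic in the sense of smoothed analysis \cite{ST,CCH}.

\begin{corollary}[Smoothed Hamiltonians]\label{cor:smoothed}
Let $G$ be a graph on the sites in which every site is within distance $R$ of the probe. Call a Pauli string of weight $1,\dots,k$ admissible if it is supported on a site, on an edge of $G$, or on sites at distance exactly $R$. Give the admissible strings arbitrary coefficients in $[-1,1]$. Perturb these by independent centered Gaussians of standard deviation at most $1$, and at least $\varsigma$ for the couplings on edges that have an endpoint at distance less than $R$. With probability at least $1-\delta$, the resulting Hamiltonian can be learned to accuracy $\eps$, without knowledge of $G$, with total evolution time
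\[
\bigl(n/(\varsigma\delta)\bigr)^{O(R)}/\eps .
\]
\end{corollary}

For $\varsigma,\delta\ge1/\poly(n)$ this gives the following bounds.
\begin{center}
\begin{tabular}{lll}
\hline
System & Radius & Evolution time\\
\hline
Two-body interactions on all pairs, including power laws & $1$ & $\poly(n)/\eps$\\
Central spin with an arbitrary $k$-local bath & $1$ & $\poly(n)/\eps$\\
Two-body interactions on an expander & $O(\log n)$ & $n^{O(\log n)}/\eps$\\
Nearest neighbors in a box of fixed dimension $D$ & $O(n^{1/D})$ & $n^{O(n^{1/D})}/\eps$\\
\hline
\end{tabular}
\end{center}

The difficulty is to avoid losing a factor of the Hilbert space dimension. If $H$ and $H'$ leave similar records, we extract a nonzero operator $K$ that nearly commutes with the probe and nearly satisfies $HK=K(H'+\omega)$ for some real $\omega$. This operator need not be close to a unitary, and might have rank one. Nevertheless, we show that it pairs the qubits of $H$ with those of $H'$, one layer of the graph at a time, with a polynomial loss per layer (Theorem~\ref{thm:rigidity}). Both stages of the algorithm rest on this statement. In particular, the two stationary states of Stage~2 come from its linearization by convex duality.

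\subsection{Optimality in the Radius}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for a chain with sites $0,\dots,R$, where $R\ge2$ and $n=R+1$. The protocol may use unlimited memory and may evolve both forward and backward in time.
\begin{enumerate}
\item[(i)] Let $\kappa\le c$ and $\eps\le c\kappa$. Allow the protocol to prepare Gibbs states of $H$ at any temperature. If it learns every $H\in\cH(R,\kappa,n)$ to accuracy $\eps$ with probability $2/3$, then its total evolution time plus its number of preparations is at least
\[
c\,(16\kappa)^{-(R-1)}/\eps .
\]
\item[(ii)] Let $\varsigma\le2^{-CR}$. Perturb every one-body and nearest-neighbor coefficient of $\sum_j2^{-j}Z_j$ by an independent $\mathcal N(0,\varsigma^2)$. Let the system start maximally mixed, with free resets to that state. Reaching accuracy $c\varsigma$ with probability $2/3$ requires total evolution time at least $c\,\varsigma^{-\lfloor R/2\rfloor/2}$.
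\end{enumerate}
\end{theorem}

When also $\kappa\le1/n$, part (i) and Theorem~\ref{thm:main} show that the optimal cost for this class is $\Gamma^{\Theta(R)}/\eps$. Part (ii) shows that the exponent of $1/\varsigma$ in Corollary~\ref{cor:smoothed} has the right order. Thus the exponential cost of depth also occurs for smoothed instances.

\subsection{Quantum Memory in Place of Time Reversal}

The experiment of Stage~1 remains informative when $H$ is not identifiable. Write $\sigma^a(t)=e^{\ii Ht}\sigma_0^ae^{-\ii Ht}$, and consider
\begin{equation}\label{eq:otoc}
2^{-n}\tr\bigl(\sigma^{a_1}(t_1)\,\sigma^{a_2}(t_2)\cdots\sigma^{a_\ell}(t_\ell)\bigr),
\qquad a_i\in\{0,1,2,3\},\quad t_i\in[0,T].
\end{equation}
The times may come in any order. These are the out-of-time-order correlators of the probe, and the direct way to measure them is to reverse time repeatedly.

\begin{theorem}\label{thm:otoc}
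Let $\mathcal S$ be a known set of $n$-qubit Hamiltonians of norm at most $\Lambda$, contained in a real vector space of dimension $m$. No locality or genericity is assumed. Suppose the system can be reset to the maximally mixed state. There is a protocol using only forward evolution, with $\poly(n,m,\Lambda T,\ell,1/\eps)\log(1/\delta)$ steps of duration at most $1/\Lambda$, with the following guarantee. For every $H\in\mathcal S$, with probability at least $1-\delta$ it outputs $\hH\in\mathcal S$ that reproduces all the correlators \eqref{eq:otoc} of $H$ to within $\eps$.
\end{theorem}

\section{Discussion}

We have shown that one qubit carries enough information to reconstruct a generic many-body Hamiltonian, and have determined how the required time scales with depth. Several questions remain.

The main one is computational. Stage~1 searches a net of exponential size, and Stage~2 uses memory unitaries that we do not know how to implement efficiently. For $R=1$, is there a polynomial-time algorithm, or does scrambling make decoding hard? We also do not know whether polynomial evolution time is possible there without a large memory.

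Our results do not contain those of \cite{CCH}. Their algorithm is computationally efficient, has no quantum memory, and has cost independent of $n$. Their exactly translation-invariant models violate condition (c). It would be useful to extend our rigidity theorem to such symmetric models, and to interior sites with terms of weight three or more.

Finally, the hard instances in Theorem~\ref{thm:lower} are localized. A lattice that transports information well might be learnable in polynomial evolution time. Lemma~\ref{lem:decay} shows that, for coarse learning, it would be enough to prove Theorem~\ref{thm:rigidity} for such a family with a polynomial constant.

\appendix
\bigskip\bigskip
\noindent{\LARGE\bf Appendices}

\paragraph{Roadmap.} Appendix~\ref{sec:related} discusses earlier work, and Appendix~\ref{sec:prelim} lists the results we cite. Appendix~\ref{sec:rigidity} proves the rigidity theorem. Appendices~\ref{sec:coarse} and~\ref{sec:refine} analyze the two stages. Appendix~\ref{sec:general} combines them and treats smoothed Hamiltonians. Appendices~\ref{sec:lower} and~\ref{sec:otoc} prove Theorems~\ref{thm:lower} and~\ref{thm:otoc}.

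\section{Related Work}\label{sec:related}

\paragraph{Learning through a probe.} Early reconstruction methods use a conserved excitation number or free-fermion structure \cite{BMN,BM,DPK}, or test identifiability model by model \cite{SC}. General identifiability up to a unitary on the inaccessible system was studied by Burgarth and Yuasa \cite{BY} and by Owari, Maruyama, Takui and Kato \cite{OMTK}. The latter work already uses an ancilla to become maximally entangled with the environment. The closest quantitative result is \cite{CCH}, which gives $\poly(1/\eps)$ queries for families with constantly many parameters. Matsuura, Kawamura, Salfi and Iso \cite{MKSI} learn the Lanczos coefficients of a probe autocorrelation. To our knowledge, no earlier work gives a bound polynomial in $n$ for generic interacting Hamiltonians when both control and measurement are confined to one site.

Other recent work restricts access in different ways. Gong, Ma, Chen, Cotler and Huang \cite{GMCCH} learn generic two-body Hamiltonians using uniform rotations of the whole system. Liu, Xu, Gorshkov, Wu, Wang and Wei \cite{LXGWWW} measure only one qubit, but apply fast single-qubit controls throughout the system. They learn a chain at the Heisenberg limit in time nearly linear in $n$. Theorem~\ref{thm:lower}(i) with constant $\kappa$ shows that removing the controls on the hidden sites makes this time exponential.

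\paragraph{Time reversal.} Schuster et al.\ \cite{Schuster} gave numerical evidence that out-of-time-order correlators help in learning under restricted access. Cotler, Schuster and Mohseni \cite{CSM} proved that such correlators can be exponentially hard to obtain from forward evolution without a memory, and asked about the tradeoff between memory and time reversal. Their instances are Haar random and have exponentially many parameters. Theorem~\ref{thm:otoc} addresses that tradeoff for families with few parameters and access to one site. Advantages of memory in estimating many correlators at once are studied in \cite{CAH}.

\paragraph{Techniques.} The experiment of Stage~1 is a quantum Markov chain. Gu\c{t}\u{a} and Kiukas \cite{GK} characterized when two primitive chains have the same output, using a mixed transfer operator like ours. Our contribution there is a quantitative bound in terms of local coefficients. The passage from approximate eigenvectors to decay is a discrete form of the Gearhart--Pr\"uss argument \cite{Pruss}, and selecting a hypothesis by shadow tomography follows \cite{Aaronson,BO}.

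Moving a state into memory by relaxing one site is due to Burgarth and Giovannetti \cite{BG}; see also \cite{HP}. Stage~2 adapts the use of duality and two purifications in error-corrected metrology \cite{ZZPJ}, and is related to coherent absorbers \cite{GGG}. Iterated halving of the error is standard \cite{DOS}. Mann, Cao, Laflamme and Zhou \cite{MCLZ} obtain asymptotic Heisenberg scaling for one parameter of a probe coupled to a finite environment. The entropy argument in Appendix~\ref{sec:otoc} is in the spirit of the entropy criterion for random walks on groups \cite{KV}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.} Let $d=2^n$ and $\tau=\tr/d$. We write $\|A\|$ for the operator norm and $\|A\|_p=\tau(|A|^p)^{1/p}$ for the normalized Schatten norms. The unnormalized trace and Frobenius norms are $\tn{A}$ and $\|A\|_F$. An operator is \emph{hidden} if it acts as the identity on the probe. We abbreviate $\cH=\cH(R,\kappa,\Lambda)$. Except when discussing a general family $\mathcal S$, we let $m\le(3n)^k$ be the number of Pauli strings of weight $1,\dots,k$. Any $V$ in their span satisfies $\|V\|\le\sqrt m\,\|V\|_2$.

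Let $\ket\Phi$ be the standard maximally entangled state of two $n$-qubit registers, and let $\Phi=\ket\Phi\bra\Phi$. Comparing the trace and Frobenius norms in dimension $d^2$ shows that every linear map $\mathcal L$ on $d\times d$ matrices satisfies
\begin{equation}\label{eq:diamond}
\|\mathcal L\|_\diamond\le d\,\|\mathcal L\|_{2\to2}.
\end{equation}

\begin{fact}[Uhlmann; Fuchs--van de Graaf; see \cite{Watrous}]\label{fact:uhlmann}
Let $\ket\Psi,\ket{\Psi'}$ be unit vectors on registers $\mathsf{AB}$, with marginals $\mu,\mu'$ on $\mathsf A$. Then, maximizing over unitaries $W$ on $\mathsf B$,
\[
\max_W|\bra\Psi W\ket{\Psi'}|=\tn{\tr_{\mathsf A}\ket\Psi\bra{\Psi'}}\ge1-\tfrac12\tn{\mu-\mu'}.
\]
In particular, some $W$ satisfies $\|\ket\Psi-W\ket{\Psi'}\|^2\le\tn{\mu-\mu'}$.
\end{fact}

\begin{fact}[Pinsker; see \cite{Watrous}]\label{fact:pinsker}
The relative entropy, in natural units, satisfies $S(\rho\|\rho')\ge\frac12\tn{\rho-\rho'}^2$.
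\end{fact}

\begin{fact}[Carbery--Wright \cite{CW}]\label{fact:cw}
If $Q$ is a nonzero real polynomial of degree at most two and $g$ is a standard Gaussian vector, then $\Pr[|Q(g)|\le t\,(\mathbb E\,Q(g)^2)^{1/2}]=O(\sqrt t)$.
\end{fact}

\begin{fact}[Shadow tomography \cite{Aaronson}]\label{fact:shadow}
Given operators $0\le E_1,\dots,E_M\le\one$ on $q$ qubits, a measurement on $\poly(\log M,q,1/\xi)\log(1/\delta)$ copies of an unknown state $\mu$ estimates every $\tr(E_i\mu)$ to within $\xi$, with probability at least $1-\delta$.
\end{fact}

\section{Rigidity of Approximate Intertwiners}\label{sec:rigidity}

\begin{theorem}[Rigidity]\label{thm:rigidity}
There is $L=\Gamma^{O(R)}$ with the following property. Let $H,H'\in\cH(R,\kappa/2,2\Lambda)$, $p\in\{1,2\}$ and $\omega\in\mathbb R$. Suppose $\|K\|_p=1$ and
\begin{equation}\label{eq:intertwine}
\|HK-K(H'+\omega)\|_p\le\eta,\qquad\|[\sigma_0^a,K]\|_p\le\eta\quad(a=1,2,3).
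\end{equation}
Then $\dist(H,H')\le L\eta$. If $H'=H$, then also $\|K-\tau(K)\one\|_p\le L\eta$.
\end{theorem}

\subsection{Setup}

We may assume $\eta\le1$, so that $|\omega|\le4\Lambda+1$. In this appendix, $x\lesssim y$ means $x\le\Gamma^{O(1)}y$, with an exponent independent of $R$. Define the \emph{defect}
\[
D(A,A')=\|AK-KA'\|_p .
\]
It is a seminorm on pairs of operators, and it has three further properties.
\begin{enumerate}
\item[(D1)] $D(AB,A'B')\le\|A\|\,D(B,B')+D(A,A')\,\|B'\|$.
\item[(D2)] $D(e^{\ii tA},e^{\ii tA'})\le|t|\,D(A,A')$ for Hermitian $A,A'$.
\item[(D3)] If $F,F'$ are unitary and $s,s'\ge0$, then $|s-s'|\le D(sF,s'F')$ and $sD(F,F')\le2D(sF,s'F')$.
\end{enumerate}
Property (D1) follows by adding and subtracting $AKB'$, and (D2) is Duhamel's formula. For (D3), note that $\|sFK\|_p=s$ and $\|s'KF'\|_p=s'$, and use the triangle inequality.

Say that a site $v$ is \emph{$\xi$-matched} to a site $v'$ if there is a rotation $O\in SO(3)$ such that
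\[
D\bigl(y\cdot\sigma_v,\ (Oy)\cdot\sigma_{v'}\bigr)\le\xi\qquad\text{for all unit vectors }y\in\mathbb R^3 .
\]
By \eqref{eq:intertwine}, the probe is $2\eta$-matched to itself with $O=\one$.

\subsection{Matching One More Layer}

\begin{lemma}\label{lem:step}
There is a constant $C_0$ with the following property. Let $v$ be interior for $H$ and $v'$ interior for $H'$. Suppose $v$ is $\xi$-matched to $v'$, where $\eta\le\xi\le\Gamma^{-C_0}$. Then each neighbor $w$ of $v$ is $\Gamma^{C_0}\xi$-matched to a neighbor $w'$ of $v'$. If $H'=H$, $v'=v$ and $O=\one$, then $w'=w$ and the new rotation is $\one$.
\end{lemma}

\begin{proof}
\emph{Step 1: the field exerted on $v$.} For a unit vector $y$, condition (a) gives
\[
B(y):=\frac14\sum_{a=0}^3\sigma_v^a\,(y\cdot\sigma_v)\,H\,\sigma_v^a
=(y\cdot h_v)\one+\sum_{x\sim v}a_x(y)\cdot\sigma_x,\qquad a_x(y)=J_{vx}^{\mathsf T}y .
\]
Define $B'(y)$ by the same average, using $H'+\omega$ and the Pauli operators at $v'$ rotated by $O$. The shift $\omega$ drops out. Hence $B'(y)$ has the same form, with $a_x'(y)=(J'_{v'x})^{\mathsf T}Oy$. Both operators have norm at most $2\Lambda$, and (D1) gives
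\begin{equation}\label{eq:B}
D(B(y),B'(y))\lesssim\xi .
\end{equation}

\emph{Step 2: separating frequencies.} Consider the quadratic forms $|a_x(u)|^2$ and $|a_x(u)|^2-|a_z(u)|^2$ in $u\in\mathbb R^3$, for distinct neighbors $x,z$ of $v$, together with their analogues for $v'$. There are at most $n^2$ of them. By (b) and (c), each such form $Q$ has $|\mathbb E\,Q(g)|\ge\kappa^2/4$ for a standard Gaussian $g$. By Fact~\ref{fact:cw} and a union bound, with probability at least $2/3$ they all satisfy $|Q(g)|=\Omega(\kappa^2/n^4)$. Also $|g|\le3$ with probability at least $2/3$.

Choose $g$ with both properties and set $u=g/|g|$. All the lengths $|a_x(u)|$ and $|a'_x(u)|$ are at most $2\Lambda$. So there is $\gamma\ge\Gamma^{-O(1)}$ such that the numbers $\nu_x=|a_x(u)|$ are at least $\gamma$ and differ pairwise by at least $\gamma$. The same holds for the numbers $\nu_x'=|a_x'(u)|$.

\emph{Step 3: isolating one neighbor.} Fix a smooth, real, even function $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$. Let $f$ be the real even function with
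\[
\hat f(s)=\int f(t)e^{\ii st}\,dt=\varphi\Bigl(\frac{s-2\nu_w}\gamma\Bigr)+\varphi\Bigl(\frac{s+2\nu_w}\gamma\Bigr).
\]
Then $\int|f|=O(1)$ and $\int|tf(t)|\,dt=O(1/\gamma)$. Define
\[
A=\int f(t)\,e^{\ii tB(u)}B(y)e^{-\ii tB(u)}\,dt,
\]
and define $A'$ from $B'$ using the same $f,u,y$. By (D1), (D2) and \eqref{eq:B}, we have $D(A,A')\lesssim\xi$.

Conjugation by $e^{\ii tB(u)}$ rotates spin $x$ about $a_x(u)$ at angular frequency $2\nu_x$. The integral therefore multiplies the scalar term, and all components along the rotation axes, by $\hat f(0)=0$. It multiplies the transverse component at $x$ by $\hat f(2\nu_x)$, which is $1$ for $x=w$ and $0$ otherwise. Thus
\[
A=b\cdot\sigma_w,\qquad b=\Pi J_{vw}^{\mathsf T}y,
\]
where $\Pi$ projects onto the plane orthogonal to $a_w(u)$. The matrices $\Pi J_{vw}^{\mathsf T}$ and $J_{vw}^{\mathsf T}$ differ by a matrix of rank at most one. By (b), we can therefore choose $y$ so that $|b|\ge\kappa/2$.

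On the primed side, $\hat f(2\nu'_x)\ne0$ requires $|\nu'_x-\nu_w|<\gamma/2$. This holds for at most one neighbor $w'$ of $v'$. So either $A'=0$, or $A'=b'\cdot\sigma_{w'}$ with $0\ne b'\perp a'_{w'}(u)$. The first case would give $\kappa/2\le|b|\lesssim\xi$, which is impossible for large $C_0$.

\emph{Step 4: completing the frame.} Set
\[
F_1=\frac A{|b|},\qquad F_2=\frac{[B(u),F_1]}{2\ii\nu_w},\qquad F_3=-\ii F_1F_2 .
\]
Since $b\perp a_w(u)$, these are the Pauli operators of $w$ along a right-handed orthonormal frame. Define $F_1',F_2',F_3'$ at $w'$ in the same way, normalizing by $|b'|$ and $\nu'_{w'}$. Property (D3) gives $D(F_1,F_1')\lesssim\xi$. Then (D1), \eqref{eq:B} and (D3) give $D(F_2,F_2')\lesssim\xi$, and (D1) gives $D(F_3,F_3')\lesssim\xi$. The rotation taking the first frame to the second is the required matching. Under the last hypothesis of the lemma, the primed and unprimed constructions coincide.
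\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigidity}}

The quantities to be bounded never exceed $4\Lambda$. By choosing $L$ large, we may therefore assume $\eta\le\Gamma^{-C_0(R+1)}/8$. Put $\xi=2\Gamma^{C_0R}\eta\le1/4$.

Apply Lemma~\ref{lem:step} along a breadth-first tree of the graph of $H$. Inductively, a site $v$ at distance $j$ from the probe is $2\Gamma^{C_0j}\eta$-matched to a site $\pi(v)$ at distance at most $j$ in the graph of $H'$. If $j<R$, both sites are interior and the induction continues. So every $v$ is $\xi$-matched to some $\pi(v)$ by a rotation $O_v$, with $\pi(0)=0$ and $O_0=\one$.

The map $\pi$ is injective. Indeed, suppose $\pi(v)=\pi(w)$ with $v\ne w$, and choose unit vectors $y,z$ with $O_vy\perp O_wz$. The operators $y\cdot\sigma_v$ and $z\cdot\sigma_w$ commute, whereas their partners anticommute. The pair of commutators then has defect exactly $2$. By (D1) that defect is at most $4\xi\le1$, a contradiction.

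Thus $\pi$ is a permutation, and some $W\in\mathcal G$ conjugates each $(O_vy)\cdot\sigma_{\pi(v)}$ to $y\cdot\sigma_v$. Replace $H'$ by $WH'W^\dagger$ and $K$ by $KW^\dagger$. Now \eqref{eq:intertwine} still holds, and $D(Q,Q)\le n\xi$ for every Pauli string $Q$. For $P\ne\one$,
\[
\lambda_P\one=4^{-n}\sum_QQPHQ,\qquad\lambda_P'\one=4^{-n}\sum_QQP(H'+\omega)Q .
\]
Hence $|\lambda_P-\lambda_P'|=D(\lambda_P\one,\lambda'_P\one)\lesssim\xi$ by (D1). There are at most $m$ nonzero differences, so $\|H-H'\|_2\lesssim\xi$.

If $H'=H$, the last clause of Lemma~\ref{lem:step} lets us take $W=\one$. Since $\tau(K)\one=4^{-n}\sum_QQKQ$, we get $\|K-\tau(K)\one\|_p\le n\xi$. \qed

\section{Coarse Learning from the Record}\label{sec:coarse}

\subsection{The Streaming Experiment}

Let $U=e^{-\ii\Delta H}$, where $\Delta=1/(8\Lambda)$ unless stated otherwise. One \emph{round} prepares two fresh memory qubits in the state $\frac12\sum_{a=0}^3\ket a$, applies $\sigma_0^a$ controlled on $a$, and then applies $U$. We call these memory qubits the \emph{record}.

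Start with the system maximally entangled with a reference, which appears only in the analysis. Let $\ket{\Psi_H^N}$ be the joint state after $N$ rounds, and let $\mu_H^N$ be its marginal on the record. For two Hamiltonians $H,H'$, define
\[
\cD(K)=\frac14\sum_{a=0}^3\sigma_0^aK\sigma_0^a,\qquad\cT(K)=U\,\cD(K)\,U'^\dagger .
\]
The map $\cD$ is the orthogonal projection onto hidden operators. Tracing out the record gives
\begin{equation}\label{eq:transfer}
\tr_{\mathrm{record}}\ket{\Psi_H^N}\bra{\Psi_{H'}^N}=(\cT^N\otimes\mathrm{id})(\Phi).
\end{equation}
When $H'=H$, the map $\cT$ is the channel that one round applies to the system.

\begin{lemma}\label{lem:decay}
Let $H,H'\in\cH$. For $0<r\le1$, put $N_r=\lceil(140\Lambda L/r)^2\rceil$.
\begin{enumerate}
\item[(i)] If $\dist(H,H')\ge r$, then $\|\cT^{N_r}K\|_2\le\frac12\|K\|_2$ for all $K$.
\item[(ii)] If $H'=H$, then $\|\cT^{N_1}K\|_2\le\frac12\|K\|_2$ for all traceless $K$.
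\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=N_r$, with $r=1$ in case (ii). Suppose $\|K_0\|_2=1$ and that $K_j=\cT^jK_0$ satisfies $\|K_N\|_2>1/2$. We have
\[
\|K_j\|_2^2-\|K_{j+1}\|_2^2=\|K_j-\cD K_j\|_2^2 .
\]
So every $K_j$ with $j\le N$ has norm at least $1/2$, and the right-hand sides sum to at most $1$.

Set $K(\theta)=\sum_{j<N}e^{\ii j\theta}K_j$. By Parseval's identity, the average of $\|K(\theta)\|_2^2$ over $\theta\in[-\pi,\pi]$ is at least $N/4$, while the average of $\|K(\theta)-\cD K(\theta)\|_2^2$ is at most $1$. Hence some $\theta$ satisfies
\[
\|K(\theta)\|_2^2\ge\frac N8\bigl(1+\|K(\theta)-\cD K(\theta)\|_2^2\bigr).
\]
Moreover, $e^{\ii\theta}\cT K(\theta)-K(\theta)=e^{\ii N\theta}K_N-K_0$ has norm at most $2$. With $K=K(\theta)/\|K(\theta)\|_2$ and $s=\sqrt{8/N}$, we obtain
\[
\|K-\cD K\|_2\le s,\qquad\|e^{\ii\theta}UKU'^\dagger-K\|_2\le3s .
\]

The first bound gives $\|[\sigma_0^a,K]\|_2\le2s$. Write the second in eigenbases of $H$ and $H'$. The entry of $K$ with energies $E,E'$ is multiplied by $e^{\ii x}-1$, where $x=\theta-\Delta(E-E')$. Since $|x|\le\pi+1/4$, we have $|e^{\ii x}-1|\ge|x|/2$. Therefore
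\[
\|HK-K(H'+\theta/\Delta)\|_2\le6s/\Delta=48\Lambda s .
\]
So \eqref{eq:intertwine} holds with $\eta=48\Lambda s<r/L$. In case (i), Theorem~\ref{thm:rigidity} gives $\dist(H,H')<r$. In case (ii), $K$ is traceless and the theorem gives $\|K\|_2<1$. Both are contradictions.
\end{proof}

Because the decay is exponential, the factor $d$ in \eqref{eq:diamond} costs only a factor $n$ in time.

\begin{corollary}\label{cor:mix}
Let $H,H'\in\cH$.
\begin{enumerate}
\item[(i)] If $\dist(H,H')\ge r$ and $N=(n+1)N_r$, then $\tn{\mu_H^N-\mu_{H'}^N}\ge1$.
\item[(ii)] The channel applied to the system by $qN_1$ rounds is within $d\,2^{-q}$ of the completely depolarizing channel in diamond norm.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), Lemma~\ref{lem:decay} and \eqref{eq:diamond} bound the trace norm of \eqref{eq:transfer} by $1/2$. Now use Fact~\ref{fact:uhlmann}. In case (ii), $\cT$ fixes $\one$ and preserves tracelessness, so the difference of the two channels has $2\to2$ norm at most $2^{-q}$.
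\end{proof}

\subsection{Selecting a Hypothesis}

\begin{lemma}\label{lem:select}
Let $\mathcal S$ be a set of Hamiltonians of norm at most $\Lambda$ in a real vector space of dimension $m$. Let $\Delta\le1/\Lambda$ and $0<\xi\le1$. For any $H\in\mathcal S$, a measurement on $\poly(m,N,1/\xi)\log(1/\delta)$ copies of $\mu_H^N$ finds $\hH\in\mathcal S$ with $\tn{\mu_H^N-\mu_{\hH}^N}\le\xi$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Telescoping gives $\tn{\mu_H^N-\mu_{H'}^N}\le2N\Delta\|H-H'\|$. By a volume bound, $\mathcal S$ contains a net of size $O(N/\xi)^m$ whose record states approximate every $\mu_H^N$ to within $\xi/10$.

For each pair of net points, take the projector onto the positive part of the difference of their record states. Use Fact~\ref{fact:shadow} to estimate the expectations of all these projectors to within $\xi/20$. Output a net point whose predictions are all within $\xi/10$ of the estimates. A net point approximating $H$ qualifies. Any two qualifying points have record states within $2\xi/5$ in trace norm, which proves the claim.
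\end{proof}

\begin{lemma}[Stage 1]\label{lem:coarse}
Let $H\in\cH$ and $0<r\le1$. From any initial state, $\Gamma^{O(R)}\poly(1/r)$ steps and memory qubits suffice to find $\hH\in\cH$ with $\dist(H,\hH)\le r$, with probability at least $0.9$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:select} with $\mathcal S=\cH$, $N=(n+1)N_r$, $\xi=1/2$ and $\delta=0.05$. By Corollary~\ref{cor:mix}(i), its output has the required accuracy.

Let $M$ be the number of copies needed. Before producing each copy, run $qN_1$ rounds and discard their record, where $q=O(n+\log M)$. By Corollary~\ref{cor:mix}(ii), the stored records are then within $0.05$ of $(\mu_H^N)^{\otimes M}$. The final measurement has one outcome per net point, so its dilation also fits within the memory bound.
\end{proof}

\section{Refinement at the Heisenberg Limit}\label{sec:refine}

Fix an estimate $\hH\in\cH$, and let $\hU=e^{-\ii\Delta\hH}$.

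\subsection{The Directions to Be Estimated}

Let $\mathcal V$ be the real span of the Pauli strings of weight $1,\dots,k$ whose support is a single site, an edge of the graph of $\hH$, or a set containing no interior site of $\hH$. The orbit of $\hH$ under $\mathcal G$ is a compact submanifold. Its tangent space at $\hH$ consists of the operators $\ii[A,\hH]$, where $A$ is a sum of Hermitian one-body hidden terms. This tangent space lies in $\mathcal V$. Let $\mathcal N$ be its orthogonal complement in $\mathcal V$.

\begin{lemma}\label{lem:slice}
Suppose $H\in\cH$ and $\|H-\hH\|_2=\dist(H,\hH)<\kappa$. Then $H-\hH\in\mathcal N$.
\end{lemma}

\begin{proof}
At a site that is interior for both Hamiltonians, each coupling is either zero or has Frobenius norm at least $\kappa$. Such a site therefore has the same neighbors in both graphs. Induction on the distance from the probe shows that the interior sites, and the edges at them, coincide. Hence $V=H-\hH$ lies in $\mathcal V$.

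Since $H$ is the point of its orbit closest to $\hH$, we have $\tau(V[A,H])=0$ for every $A$ as above. Also $\tau(V[A,V])=0$ by cyclicity. Subtracting gives $\tau(V[A,\hH])=0$.
\end{proof}

The first paragraph also shows that the interior sites and their edges are eventually constant along any convergent sequence in $\cH$. It follows that $\cH$ is compact.

\subsection{States That the Probe Can Hold Still}

Define the time average $\cM(A)=\int_0^1e^{\ii s\Delta\hH}Ae^{-\ii s\Delta\hH}\,ds$, and write $\tr_0$ for the partial trace over the probe.

\begin{lemma}\label{lem:witness}
For every $E\in\mathcal N$ with $\|E\|_2=1$, there is a traceless Hermitian operator $\Xi$ with $\|\Xi\|\le2L$ such that
\[
\tr_0(\hU\Xi\hU^\dagger)=\tr_0\Xi
\qquad\text{and}\qquad
\tau(\Xi\,\cM(V))=\tau(EV)\quad\text{for all }V\in\mathcal N .
\]
\end{lemma}

\begin{proof}
Let $V\in\mathcal N$ and $c\in\mathbb R$, and let $A$ be any hidden Hermitian operator. For small $s>0$ we have $\hH+sV\in\cH(R,\kappa/2,2\Lambda)$. Since $V$ is normal to the compact orbit of $\hH$, we also have $\dist(\hH,\hH+sV)=s\|V\|_2$ for small $s$.

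Apply Theorem~\ref{thm:rigidity} to this pair with $p=1$, $K=e^{-\ii sA}$ and $\omega=sc$. The operator $K$ commutes with the probe, and
\[
\hH K-K(\hH+sV+sc)=-s\bigl(V+c\one+\ii[\hH,A]\bigr)+O(s^2).
\]
Letting $s\to0$ gives $\|V\|_2\le L\|V+c\one+\ii[\hH,A]\|_1$. For every $B$ we have $\|\cM(B)-B\|_1\le\Delta\Lambda\|B\|_1=\|B\|_1/8$. Consequently
\[
|\tau(EV)|\le\|V\|_2\le2L\,\bigl\|\cM\bigl(V+c\one+\ii[\hH,A]\bigr)\bigr\|_1 .
\]

The real linear functional $\cM(V+c\one+\ii[\hH,A])\mapsto\tau(EV)$ is therefore well defined and has norm at most $2L$. Extend it to all Hermitian matrices by the Hahn--Banach theorem. The extension has the form $\tau(\Xi\,\cdot\,)$ with $\Xi$ Hermitian and $\|\Xi\|\le2L$. It vanishes on $\cM(\one)=\one$, so $\Xi$ is traceless. It also vanishes on $\Delta\cM(\ii[\hH,A])=\hU^\dagger A\hU-A$ for every hidden Hermitian $A$, which is the partial trace identity.
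\end{proof}

For $b\in\{0,1\}$, let $\rho_b=(\one+(-1)^b\,\Xi/(2L))/d$. These are density matrices. Let $\ket{\rho_b}$ purify $\rho_b$ into $n$ memory qubits. By Lemma~\ref{lem:witness}, the vectors $\hU\ket{\rho_b}$ and $\ket{\rho_b}$ have the same marginal on the hidden sites. So there is a unitary $C_b$ on the probe and memory with $C_b\hU\ket{\rho_b}=\ket{\rho_b}$. Using one more memory qubit, define
\[
C=\sum_b\ket b\bra b\otimes C_b,\qquad
\ket{\Omega_\pm}=\frac{\ket0\ket{\rho_0}\pm\ket1\ket{\rho_1}}{\sqrt2},\qquad
\ket\chi=\frac{\ket{\Omega_+}-\ii\ket{\Omega_-}}{\sqrt2}.
\]

\begin{lemma}\label{lem:ramsey}
Let $H=\hH+V$ with $V\in\mathcal N$, and let $t=N\Delta$ satisfy $t\|V\|\le1$. Then
\[
|\bra\chi(CU)^N\ket{\Omega_+}|^2=\frac12+\frac{t\,\tau(EV)}{2L}+O(t^2\|V\|^2).
\]
\end{lemma}

\begin{proof}
The Dyson expansion gives $U=\hU\bigl(\one-\ii\Delta\cM(V)+O(\Delta^2\|V\|^2)\bigr)$. The unitary $C\hU$ fixes both $\ket{\Omega_+}$ and $\ket\chi$. Expanding the product to first order gives
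\[
\bra\chi(CU)^N\ket{\Omega_+}=\frac1{\sqrt2}-\ii t\,\bra\chi\cM(V)\ket{\Omega_+}+O(t^2\|V\|^2).
\]
Now $\bra{\Omega_+}\cM(V)\ket{\Omega_+}=\tau(V)=0$, and
\[
\bra{\Omega_-}\cM(V)\ket{\Omega_+}=\tfrac12\tr\bigl((\rho_0-\rho_1)\cM(V)\bigr)=\frac{\tau(EV)}{2L}.
\]
So the amplitude is $\bigl(1+t\,\tau(EV)/(2L)\bigr)/\sqrt2+O(t^2\|V\|^2)$. Take its squared modulus.
\end{proof}

\subsection{Preparation and Readout}

It remains to prepare $\ket{\Omega_+}$ and test for $\ket\chi$ through the probe. Let $\mathsf S$ denote the system, and let $\mathsf A,\mathsf B$ be $n$-qubit memory registers. An \emph{exchange} is the isometry
\[
\ket\psi_{\mathsf S}\longmapsto\ket\Phi_{\mathsf{SA}}\ket\psi_{\mathsf B}\ket{0\cdots0}.
\]

\begin{lemma}\label{lem:exchange}
For $0<\nu<1$, there is a protocol with $N_{\mathrm{ex}}=O(n+\log(1/\nu))\,N_1$ steps, depending only on $\hH$ and $\nu$, that implements an exchange with operator-norm error at most $\nu+N_{\mathrm{ex}}\Delta\|H-\hH\|$.
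\end{lemma}

\begin{proof}
First suppose $H=\hH$. Run $qN_1$ rounds, where $q\ge n$. By Corollary~\ref{cor:mix}(ii), the marginal of $\ket{\Psi_{\hH}^{qN_1}}$ on the system and reference is within $d\,2^{-q}$ of maximally mixed. By Fact~\ref{fact:uhlmann}, a unitary on the record brings this vector within $\sqrt{d\,2^{-q}}$ of $\ket\Phi_{\mathsf{SA}}\ket\Phi_{\mathsf B,\mathrm{ref}}\ket{0\cdots0}$.

The latter is the result of applying an exchange to half of $\ket\Phi$. For any linear map $Y$ on the system space, $\|Y\|\le\|Y\|_F=\sqrt d\,\|(Y\otimes\one)\ket\Phi\|$. So the rounds followed by this unitary differ from an exchange by at most $d\,2^{-q/2}$. Choose $q$ to make this at most $\nu$. For general $H$, each step adds an error of at most $\Delta\|H-\hH\|$.
\end{proof}

The system marginal of $\ket{\Omega_+}$ is $(\rho_0+\rho_1)/2=\one/d$. We can therefore prepare $\ket{\Omega_+}$ from any initial state by an exchange followed by a memory unitary. A second exchange moves the final state of the system into memory, where we can test for $\ket\chi$.

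\begin{lemma}[Stage 2]\label{lem:refine}
There is $r_0=\Gamma^{-O(R)}$ with the following property. Suppose $H,\hH\in\cH$ and $\dist(H,\hH)\le r\le r_0$. Given $\hH$, $r$ and $\delta<1/2$, and from any initial state, $\Gamma^{O(R)}r^{-1}\log(1/\delta)$ steps suffice to find $\hH_{\mathrm{new}}\in\cH$ with $\dist(H,\hH_{\mathrm{new}})\le r/2$, with probability at least $1-\delta$. The protocol uses $\Gamma^{O(R)}$ memory qubits.
\end{lemma}

\begin{proof}
Conjugating $H$ and the initial state by an element of $\mathcal G$ changes no outcome probability. We may therefore assume $\|H-\hH\|_2=\dist(H,\hH)$. For a small constant $c>0$, set
\[
\alpha=\frac c{Lm^{3/2}},\qquad\nu=m\alpha^2,\qquad
r_0=\min\Bigl\{\frac\kappa2,\ \alpha,\ \frac\nu{N_{\mathrm{ex}}\sqrt m}\Bigr\},
\]
where $N_{\mathrm{ex}}$ is given by Lemma~\ref{lem:exchange} for this $\nu$. None of these depends on $r$. By Lemma~\ref{lem:slice}, $V=H-\hH$ lies in $\mathcal N$. Since $\|V\|\le\sqrt m\,r$, each exchange has error at most $2\nu$.

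Choose $t=N\Delta\in[\alpha/r,2\alpha/r]$, so that $t^2\|V\|^2\le4\nu$. For each $E$ in an orthonormal basis of $\mathcal N$, prepare $\ket{\Omega_+}$, apply $(CU)^N$, and test for $\ket\chi$. By Lemma~\ref{lem:ramsey}, whatever the earlier outcomes, the test accepts with probability
\[
\frac12+\frac{t\,\tau(EV)}{2L}+O(\nu).
\]
By Azuma's inequality, $O(\nu^{-2}\log(m/\delta))$ repetitions for each $E$ determine all the numbers $\tau(EV)$, with probability at least $1-\delta$, to within
\[
O(L\nu/t)=O(Lm\alpha r)=O(cr/\sqrt m).
\]
For small $c$, the resulting estimate $\widehat V$ satisfies $\|\widehat V-V\|_2\le r/4$. Let $\hH_{\mathrm{new}}$ be a point of $\cH$ closest to $\hH+\widehat V$. Since $H\in\cH$, we have $\|\hH_{\mathrm{new}}-H\|_2\le r/2$.

Each repetition takes $2N_{\mathrm{ex}}+N=\Gamma^{O(R)}/r$ steps, and the memory is reused between repetitions.
\end{proof}

\section{The General Learning Guarantee}\label{sec:general}

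\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{StreamLearn}}
\KwIn{$n,k,R,\kappa,\Lambda,\eps,\delta$, and probe access to $H\in\cH$}
\KwOut{an estimate within $\eps$ of the $\mathcal G$-orbit of $H$}
$J\gets\max\{0,\lceil\log_2(3r_0/\eps)\rceil\}$\;
\For{each of $O(\log(1/\delta))$ trials}{
  Find $\hH$ with accuracy $r_0$ using Lemma~\ref{lem:coarse}\;
  \For{$j=0,\dots,J-1$}{
    Update $\hH$ using Lemma~\ref{lem:refine}, with $r=2^{-j}r_0$ and failure probability $2^{j-J}/10$\;
  }
}
\Return{a trial output within $2\eps/3$ of more than half of the trial outputs, if there is one}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every estimate belongs to $\cH$, so each line is well defined even after a failure. Conditioned on any history, a trial reaches accuracy $\eps/3$ with probability at least $0.8$. Hence, with probability at least $1-\delta$, more than half of the trials do so. Since $\dist$ satisfies the triangle inequality, the last line then returns an estimate with accuracy $\eps$. The number of steps in one trial is at most
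\[
\Gamma^{O(R)}\Bigl(1+\sum_{j<J}\frac{2^j}{r_0}(1+J-j)\Bigr)=\frac{\Gamma^{O(R)}}\eps .
\]
The memory bound follows from Lemmas~\ref{lem:coarse} and~\ref{lem:refine}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
Let $J$ be a $3\times3$ matrix with independent Gaussian entries, with arbitrary means and standard deviations at least $\varsigma$. We use two elementary estimates.

First, $\|J^{-1}\|_F^2$ is the sum of the inverse squared distances from each row to the span of the other two. If the smallest singular value is below $\kappa$, one of these distances is below $\sqrt3\kappa$. Conditioning on the other rows shows that this has probability $O(\kappa/\varsigma)$.

Second, for every $t$,
\begin{equation}\label{eq:shell}
\Pr\bigl[\,|\|J\|_F-t|\le\kappa\,\bigr]=O(\kappa/\varsigma).
\end{equation}
Indeed, some entry has magnitude at least $\|J\|_F/3$. With the other entries fixed, that condition defines two half-lines. On each, $\|J\|_F$ is monotone with slope at least $1/3$ in magnitude. So the entry must lie in a set of length at most $12\kappa$. Sum over the nine entries.

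Take a union bound over the edges, and the pairs of edges, at sites of distance less than $R$ in $G$. With probability at least $1-\delta/3$, conditions (b) and (c) hold with $\kappa=\Omega(\varsigma\delta/n^3)$. All those edges are then present, so distances from the probe agree with those in $G$, and (a) holds as well. Finally $\mathbb E\|H\|\le2m$, so $\|H\|\le6m/\delta$ with probability at least $1-\delta/3$. Apply Theorem~\ref{thm:main} with failure probability $\delta/3$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the standard hybrid bound. Changing the Hamiltonian by $\zeta$ in operator norm changes the output distribution of a protocol with total evolution time $T$ by at most $\zeta T$ in total variation. Changing the prepared states by $\zeta$ in trace norm adds at most $\zeta$ per preparation. Both statements allow adaptivity, memory and backward evolution.

\subsection{Regular Chains}

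The idea is to change the spectral weight of a bound state at the far end of a free-fermion chain. This is the double commutation transformation for Jacobi matrices \cite{GT}, which we derive in the form we need.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $c_j=Z_0\cdots Z_{j-1}(X_j+\ii Y_j)/2$. For a real symmetric matrix $h$, put
\[
H[h]=\sum_{i,j=0}^Rh_{ij}\bigl(c_i^\dagger c_j-\tfrac12\delta_{ij}\bigr),\qquad\text{so that}\quad\|H[h]\|=\tfrac12\tn h .
\]
If $h$ is tridiagonal with $h_{j-1,j}=b_j$, this is a chain with fields along $Z$ and couplings $\frac12b_j(X_{j-1}X_j+Y_{j-1}Y_j)$.

Take $h_{jj}=1$ for $j<R$ and $h_{RR}=2$. Let the $b_j$ alternate between $4\kappa$ and $8\kappa$, with $b_R=8\kappa$. For $\kappa\le1/32$, the spectrum of $h$ lies in $[1/2,3]$. The top eigenvalue is at least $2$ and has a unit eigenvector $\psi$ with positive entries. For $j<R$, the eigenvalue equation gives $\psi_j\le8\kappa(\psi_{j-1}+\psi_{j+1})$, where $\psi_{-1}=0$. By induction, $\psi_j\le16\kappa\psi_{j+1}$. Thus
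\[
\psi_0\le(16\kappa)^R,\qquad\psi_R^2=1-O(\kappa^2).
\]

\emph{A second chain.} Let $\gamma=\eps/\kappa$ and $A=\one+\gamma\psi\psi^{\mathsf T}$. Write $A=QT$, with $Q$ orthogonal and $T$ upper triangular with positive diagonal. Since $A$ commutes with $h$,
\[
h':=Q^{\mathsf T}hQ=ThT^{-1}.
\]
This matrix is symmetric and vanishes below the first subdiagonal. It is therefore tridiagonal, and its off-diagonal entries are $b'_j=b_jT_{jj}/T_{j-1,j-1}$. Taking leading principal minors of $T^{\mathsf T}T=A^2$ gives
\[
\prod_{i\le j}T_{ii}^2=1+(2\gamma+\gamma^2)\sum_{i\le j}\psi_i^2 .
\]
Hence $b_j'=b_j(1+O(\gamma\kappa^2))$ for $j<R$, while $b_R'=b_R(1+\gamma+O(\gamma\kappa^2))$.

The coupling matrix on bond $j$ is $\mathrm{diag}(b_j/2,b_j/2,0)$, and $\|H[h]\|=\|H[h']\|=(n+1)/2$. For small $c$, both chains therefore lie in $\cH(R,\kappa,n)$. The largest Frobenius norm of a coupling is invariant under $\mathcal G$ and is $1$-Lipschitz with respect to $\dist$. It differs between the two chains by at least $4\kappa\gamma=4\eps$. A successful learner must thus distinguish them.

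\emph{The chains look alike from the probe.} We have $Qe_0=Ae_0/|Ae_0|$, so $|Qe_0-e_0|\le2\gamma\psi_0$. Let $P$ be the planar rotation taking $Qe_0$ to $e_0$, and put $h''=PhP^{\mathsf T}=(PQ)h'(PQ)^{\mathsf T}$. The matrix $PQ$ fixes $e_0$. It is implemented by the exponential of a combination of the operators $c_i^\dagger c_j$ with $i,j\ge1$, all of which are hidden. So $H[h']$ and $H[h'']$ give identical statistics. Since $P-\one$ has rank at most two,
\[
\zeta:=\tn{h-h''}=O(\gamma\psi_0)=O\bigl(\eps\,(16\kappa)^{R-1}\bigr).
\]
In particular, $\|H[h]-H[h'']\|\le\zeta$.

Let $\rho,\rho''$ be the corresponding Gibbs states at inverse temperature $\beta$. The function $f(x)=1/(1+e^{\beta x})$ has Lipschitz constant at most $\beta e^{-\beta/2}$ on $[1/2,3]$. The same constant applies to Hermitian matrices with spectrum in that interval, in Frobenius norm. Therefore
\[
S(\rho\|\rho'')+S(\rho''\|\rho)=\beta\tr\bigl((f(h)-f(h''))(h''-h)\bigr)\le\beta^2e^{-\beta/2}\zeta^2\le3\zeta^2 .
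\]
By Fact~\ref{fact:pinsker}, $\tn{\rho-\rho''}\le2\zeta$ uniformly in $\beta$. The hybrid bound now gives cost $\Omega(1/\zeta)$.
\end{proof}

\subsection{Smoothed Chains}

We show that the field at the last site is almost invisible. The tool is a convergent Schrieffer--Wolff transformation; see \cite{BDL} for background.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Write $H=H_{\mathrm p}+H_0+W$. Here $H_{\mathrm p}$ contains the terms acting on the probe, $H_0$ the fields on sites $1,\dots,R$, and $W$ the bonds among those sites. With probability at least $0.9$, the absolute values of all the perturbations sum to $O(R\varsigma)$. We work on this event. For large $C$, the eigenvalues of $H_0$ on the hidden sites are separated by at least $2^{-R}$, and $|h_R|$ is the smallest field strength in the chain.

\emph{Diagonalizing the hidden chain.} Use the product eigenbasis of $H_0$. Let $\mathcal I(A)$ be the off-diagonal matrix whose commutator $[H_0,\mathcal I(A)]$ equals the off-diagonal part of $A$. Passing through the Frobenius norm gives $\|\mathcal I(A)\|\le4^R\|A\|$. For complex $z$, consider the equation
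\begin{equation}\label{eq:sw}
S=-\mathcal I\bigl(e^{-S}(H_0+zW)e^S-H_0-[H_0,S]\bigr).
\end{equation}
Let $s=c'4^{-R}$ for a small constant $c'$. If $|z|\le\varsigma^{-1/2}$ and $C$ is large, then $\|zW\|\le s^2$. On the ball $\|S\|\le s$, the argument of $\mathcal I$ has norm $O(s^2)$ and Lipschitz constant $O(s)$. The right side of \eqref{eq:sw} is thus a contraction of that ball.

Its fixed point $S(z)$ is holomorphic, vanishes at $z=0$, and is anti-Hermitian for real $z$. It makes $e^{-S}(H_0+zW)e^S$ diagonal. The function
\[
\widetilde H(z)=e^{-S(z)}(H_{\mathrm p}+H_0+zW)e^{S(z)}
\]
has norm $O(1)$ on the disc $|z|\le\varsigma^{-1/2}$. Let $p=\lfloor R/2\rfloor-1$, and let $\widetilde H_p$ be its Taylor polynomial of degree $p$, evaluated at $z=1$. Cauchy's estimate gives
\begin{equation}\label{eq:trunc}
\|\widetilde H(1)-\widetilde H_p\|=O(\varsigma^{(p+1)/2}).
\end{equation}
The Hamiltonians $H$ and $\widetilde H(1)$ differ by a hidden unitary, so they give identical statistics.

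\emph{Locality.} Say that an expression has \emph{range $j$} if it is a sum of terms, each supported on an interval of at most $j+1$ sites and depending only on the coefficients of $H$ inside that interval. Then $H_0$ has range $0$ and $W$ has range $1$. Ranges add under commutators, and both $\mathcal I$ and taking the diagonal part preserve them. By induction in \eqref{eq:sw}, the coefficient of $z^j$ in $S(z)$ has range $j$.

It follows that $\widetilde H_p$ is the sum of two Hermitian operators. The first comes from $H_{\mathrm p}$. It is supported on sites $0,\dots,p+1$ and depends only on the coefficients there. The second is hidden, diagonal, and of range $p$. Its terms whose interval contains $R$ are supported on sites $j\ge R-p\ge p+2$. They commute with the rest of $\widetilde H_p$ and with every probe operation, so deleting them changes no outcome probability. What remains does not depend on $h_R$.

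\emph{Conclusion.} The smallest field strength is $1$-Lipschitz with respect to $\dist$. A successful learner therefore estimates $|h_R|$ to within $c\varsigma$. By the argument for \eqref{eq:shell}, an output independent of $h_R$ does so with probability $O(c)$. By \eqref{eq:trunc} and the hybrid bound, a protocol of total evolution time $T$ succeeds with probability at most $0.1+O(c)+O(T\varsigma^{(p+1)/2})$. This proves the claim.
\end{proof}

\section{Out-of-Time-Order Correlators from Forward Evolution}\label{sec:otoc}

The streaming experiment cannot raise the entropy of a finite system forever. During a period when the entropy barely grows, the state nearly commutes with every probe operator from that period, regardless of their order. We use this to compare two Hamiltonians. In this appendix the step $\Delta$ is arbitrary.

\begin{lemma}\label{lem:plateau}
Let $H,H'$ be any $n$-qubit Hamiltonians, let $N=qb$ for positive integers $q,b$, and suppose $\tn{\mu_H^N-\mu_{H'}^N}\le\xi$. Let $w$ be a product of $\ell$ operators $\sigma^a(i\Delta)$ with integers $0\le i<b$, and let $w'$ be the same product for $H'$. Then
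\[
|\tau(w)-\tau(w')|\le4\ell\sqrt{5nb/q}+2\sqrt\xi .
\]
\end{lemma}

\begin{proof}
Add a label qubit to the system and reference, and put $\widetilde U=\ket0\bra0\otimes U+\ket1\bra1\otimes U'$. Define
\[
\rho_0=\ket+\bra+\otimes\Phi,\qquad\rho_{j+1}=\widetilde U\,\cD(\rho_j)\,\widetilde U^\dagger,\qquad x_j=\tn{\rho_j-\cD\rho_j}.
\]
Since $\cD\rho_j$ acts trivially on the probe, Fact~\ref{fact:pinsker} gives
\[
S(\rho_{j+1})-S(\rho_j)=S(\rho_j\|\cD\rho_j)\ge x_j^2/2 .
\]
The entropy never exceeds $(2n+1)\ln2$, so $\sum_{j<N}x_j^2\le5n$. Divide the rounds into $q$ blocks of length $b$. By the Cauchy--Schwarz inequality, some block, starting at a round $j$, satisfies
\[
\sum_{i<b}x_{j+i}\le\zeta:=\sqrt{5nb/q}.
\]

For $i<b$, telescoping shows that $\widetilde U^i\rho_j\widetilde U^{-i}$ is within $\zeta$ of $\cD\rho_{j+i}$, which commutes with the probe. Hence $\tn{[\widetilde U^{-i}\sigma_0^a\widetilde U^i,\rho_j]}\le2\zeta$. By the product rule for commutators, $\tn{[w\oplus w',\rho_j]}\le2\ell\zeta$.

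Write $\ket\Psi=\ket{\Psi_H^j}$ and $\ket{\Psi'}=\ket{\Psi_{H'}^j}$. By \eqref{eq:transfer}, the upper right block of $\rho_j$ is $K/2$, where $K=\tr_{\mathrm{record}}\ket\Psi\bra{\Psi'}$. Taking that block of the commutator gives
\[
\tn{wK-Kw'}\le4\ell\zeta .
\]

Later rounds do not touch the first $j$ entries of the record, so $\tn{\mu_H^j-\mu_{H'}^j}\le\xi$. By Fact~\ref{fact:uhlmann}, some unitary $W$ on the system and reference satisfies $\|\ket\Psi-W\ket{\Psi'}\|\le\sqrt\xi$. Both vectors are maximally mixed on the system. Therefore $\tr(W^\dagger wK)=\bra{\Psi'}W^\dagger w\ket\Psi$ is within $\sqrt\xi$ of $\tau(w)$. Likewise, $\tr(W^\dagger Kw')=\bra{\Psi'}w'W^\dagger\ket\Psi$ is within $\sqrt\xi$ of $\tau(w')$. These two traces differ by at most $4\ell\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:otoc}]
Assume $\eps\le1$. Take
\[
\Delta=\frac\eps{8\ell\Lambda},\qquad b=\lfloor T/\Delta\rfloor+1,\qquad
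q=\bigl\lceil5nb\,(16\ell/\eps)^2\bigr\rceil,\qquad\xi=(\eps/8)^2 .
\]
Apply Lemma~\ref{lem:select} with $N=qb$, resetting the system before each copy. By Lemma~\ref{lem:plateau}, the correlators of $H$ and $\hH$ agree to within $\eps/2$ whenever all times are multiples of $\Delta$. Rounding the times down to such multiples changes a correlator of either Hamiltonian by at most $2\ell\Lambda\Delta=\eps/4$.
\end{proof}

\end{document}
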